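# Minimax error density estimation in nonparametric regression from group means

Claude

*Autonomous unpublished manuscript*

## Abstract

Survey data are often available only as group averages. Consider the model $\bar y_i=m(x_i)+\bar e_i$, $i=1,\dots,n$, where $x_i\in[0,1]^d$ is random, $m$ is an unknown Hölder function, and $\bar e_i$ is the mean of $k_i$ i.i.d. errors with density $f$. We study the minimax $L_2$ risk for $f$ when $f$ has Sobolev smoothness $\beta>1/2$ and sub-Gaussian or lighter tails. No lower bound on its characteristic function is assumed.

If all groups have size $K$, the exact rate, uniformly in $2\le K\le n$, is $(\log K/\log n)^{\beta}$ for bounded errors and $(\log K/\log n)^{\beta/2}$ for sub-Gaussian errors. For arbitrary sizes we give a necessary and sufficient condition for uniformly consistent estimation.

Polynomial rates depend on the divisibility of the sizes. Let all $k_i\ge2$ and let $m$ have smoothness above $d/4$. Up to logarithms, the rate is then that of a direct sample of size $\nu_n$, the least $\nu\geq 1$ such that $\sum_{i:\,\ell\nmid k_i}\nu^{-k_i}\le1$ for some prime $\ell$. For bounded errors and a fixed set of coprime sizes, each used in a positive proportion of the groups, we also find the logarithmic factor. Pairs alone give $(\log n)^{-\beta}$, while half pairs and half triples give $(n\log n)^{-\beta/(6\beta+3)}$.

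**AMS classification:** 62G07, 62G08, 62C20. **JEL classification:** C13, C14, D31.

**Keywords:** Nonparametric regression; Error density; Grouped data; Minimax rate; Income distribution.

## 1. Introduction

Consider a nonparametric regression model whose responses are seen only through group averages,
$$\bar y_i=m(x_i)+\frac1{k_i}\sum_{j=1}^{k_i}e_{ij},\qquad i=1,\dots,n. \tag{1.1}$$
The group sizes $k_i$ are known, $m$ is unknown, and the $e_{ij}$ are i.i.d. with mean zero and unknown density $f$. The problem is to estimate $f$.

For $k_i\equiv1$, estimators built from residuals were studied by Ahmad (1992), Efromovich (2005) and Samb (2011). Li and Chai (Discussion Paper A-554) proved asymptotic normality of such an estimator and applied it to British household incomes arranged by age. The residuals in their Figures 7–9 span only a few tenths on the logarithmic scale, which suggests that they belong to age-group averages and not to households. This raises the question of how much such residuals can say about the individual errors.

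The sum of $k$ errors has characteristic function $\varphi^k$, where $\varphi$ is that of $f$. Linton and Whang (2002), Meister (2007a) and Duval and Kappus (2017) estimate a density by taking a root of an estimate of this power, assuming that $\varphi$ has no zeros. For a fixed common size, the last two papers obtain polynomial rates, optimal or nearly so, over classes in which $|\varphi|$ is bounded below by a power of the frequency. That condition does not follow from smoothness or from light tails. Without some condition the root is not unique (Feller, 1971, Section XV.2a); Prokhorov and Ushakov (2002) discuss uniqueness and stability. As far as we know, the minimax rate has not been found without a lower bound on $|\varphi|$, nor uniformly in the group size, nor for mixed sizes.

This paper treats all three situations. Let $n_k$ be the number of groups of size $k$, and put
$$J_n=\max\Big\{1,\ \max_{k:\,n_k\ge1}\frac{\log n_k}{\log(k+1)}\Big\}, \tag{1.2}$$
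$$\nu_n=\min\Big\{\nu\ge1:\ \sum_{i:\ \ell\nmid k_i}\nu^{-k_i}\le1\ \text{ for some prime }\ell\Big\}. \tag{1.3}$$
Thus $1\le\nu_n\le n$, and $\nu_n=1$ if the sizes have a common divisor greater than one.

Under the smoothness and tail assumptions of Section 2, uniformly consistent estimation is possible exactly when $J_n\to\infty$. If the sizes have a common divisor, or are all at least $\log n$, the exact rate is a power of $J_n$. If $m$ is smooth enough, then for all sizes the rate is $\nu_n^{-\beta/(2\beta+1)}$ up to logarithms.

The reason for the primes in (1.3) is as follows. If $\varphi$ almost vanishes on both sides of a frequency band, it can be multiplied on that band by an $\ell$th root of unity. Only groups with $\ell\nmid k_i$ register the change. Light tails make $\varphi$ entire, so the gaps cannot be perfect, and $J_n$ determines how wide they must be.

Two of our tools are borrowed from deconvolution. Laplace transforms were used to avoid Fourier zeros by Belomestny and Goldenshluger (2021). Analytic extrapolation was used by Meister (2007b) and by Gassiat, Le Corff and Lehéricy (2022).

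Section 2 lists assumptions and preliminary lemmas. Section 3 gives the main results with their proofs. Section 4 returns to income data.

## 2. Assumptions and Preliminaries

For an integrable $g$ write $\varphi_g(t)=\int e^{\mathrm its}g(s)\,ds$, and let $g^{*k}$ be its $k$-fold convolution. Let $\|g\|$ be the $L_2$ norm and $\|g\|_\beta^2=\int(1+t^2)^\beta|\varphi_g(t)|^2dt$. Put $\varphi=\varphi_f$ and $M(z)=\int e^{zs}f(s)\,ds$. Fix an even $C^\infty$ density $v_0$ which is positive on $(-3/4,3/4)$ and zero elsewhere. Assume that

(i) $n\ge2$, the sizes $k_i\ge 1$ are nonrandom, and the errors are independent of the $x_i$;

(ii) the $x_i$ are i.i.d. on $[0,1]^d$ with an unknown density $r$, where $r_0\le r\le1/r_0$ and $0<r_0\leq 1$;

(iii) $m$ has Hölder norm of order $\alpha>0$ at most $L$;

(iv) $f$ has mean zero and $\|f\|_\beta\le L$, where $\beta>1/2$ and $L\ge2\|v_0\|_\beta$;

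(v) for a given $p\in[2,\infty]$, we have $\int\exp(|s|^p)f(s)\,ds\le3$ if $p<\infty$, and $f$ vanishes outside $[-1,1]$ if $p=\infty$.

Let $1/p+1/q=1$. So $q=2$ for sub-Gaussian errors and $q=1$ for bounded errors. The minimax risk is
$$R_n=\inf_{\hat f}\ \sup_{r,m,f}\ \big(E\|\hat f-f\|^2\big)^{1/2}.$$
Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $d,\alpha,\beta,p,L,r_0,v_0$, and never on $n$ or the sizes. We write $a\asymp b$ if $cb\le a\le Cb$, and
$$\theta_n=(\log n/n)^{\alpha/(2\alpha+d)}.$$

**Lemma 2.1.** *There is a constant $A$ such that $1\le M(y)\le\exp\{A\min(y^2,|y|^q)\}$ for real $y$. Hence $M$ is entire and $|M(z)|\le\exp(A|\mathrm{Re}\,z|^q)$.*

*Proof.* The lower bound is Jensen's inequality. For $|y|\le1$, the zero mean and (v) give $M(y)\le1+Cy^2$. For $|y|>1$ use $|ys|\le|s|^p+|y|^q$, or $|ys|\le|y|$ if $p=\infty$. ∎

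Order the groups by size, and use every second group to construct a pilot estimator $\hat m$. If $n_k\ge2$, at least $n_k/3$ groups of size $k$ remain. For the remaining groups put
$$U=m-\hat m,\qquad S_i=k_i\{\bar y_i-\hat m(x_i)\}=\sum_je_{ij}+k_iU(x_i).$$
Given the pilot, the $S_i$ are independent, and those of size $k$ have characteristic function
$$\chi_k(t)=\varphi(t)^k\psi(kt),\qquad\psi(z)=\int e^{\mathrm izU(x)}r(x)\,dx. \tag{2.1}$$
Let $\hat\chi_k$ be their empirical characteristic function.

**Lemma 2.2.** *(a) There is a pilot with $P(\|U\|_\infty>C\theta_n)\le C/n$.*

*(b) Given a pilot with $\|U\|_\infty\le C\theta_n$, for each $k\le\log n$ with $n_k\ge2$,*
$$\sup_{|t|\le n}|\hat\chi_k(t)-\chi_k(t)|\le C(\log n/n_k)^{1/2}$$
*outside an event of probability $Cn^{-3/2}$.*

*Proof.* Part (a) is the usual uniform rate (Stone, 1982). Divide $[0,1]^d$ into cubes of side $h\asymp(\log n/n)^{1/(2\alpha+d)}$. On each cube fit a polynomial of degree less than $\alpha$ by least squares.

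By Bernstein's inequality, outside probability $C/n$, every cube contains $O(nh^d)$ points and its Gram matrix of rescaled monomials has smallest eigenvalue at least $cnh^d$. Each fitted coefficient then has weights of order $1/(nh^d)$. The Taylor remainder contributes $O(h^\alpha)$. The averaged errors are uniformly sub-Gaussian by Lemma 2.1, so a union bound shows that they contribute $O\{(\log n/nh^d)^{1/2}\}$.

For (b), apply Hoeffding's inequality on a grid of mesh $n^{-3}$. Since $E|S_i|\le C\log n$, both functions have Lipschitz constant at most $n^2$ outside probability $Cn^{-2}\log n$. ∎

Each estimator below starts from an estimate $\hat\varphi$ on an interval $[0,T]$. We extend it by conjugate symmetry, set it to zero for $|t|>T$, invert the Fourier transform, and project on the ball $\|g\|\le L$. Then
$$\|\hat f-f\|^2\le\min\Big\{4L^2,\ \int_0^T|\hat\varphi-\varphi|^2dt+L^2T^{-2\beta}\Big\}. \tag{2.2}$$
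The exceptional events of Lemma 2.2 therefore add at most $C/n$ to the squared risk. From now on we condition on a pilot with $\|U\|_\infty\le C\theta_n$. Since $\beta>1/2$, we also have
$$\|f\|_\infty\le C,\qquad\int_0^Tt^2|\varphi(t)|^2dt\le L^2T. \tag{2.3}$$

All lower bounds take $m=0$ and $r=1$, so the data reduce to independent sums with densities $f^{*k_i}$. We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12, applied to the $f_\xi$ nearest to the estimator).

**Lemma 2.3.** *Let $f_\xi$, $\xi\in\{0,1\}^N$, satisfy (iv), (v) and*
$$\|f_\xi-f_{\xi'}\|^2\ge\Delta\sum_l|\xi_l-\xi_l'|.$$
*Suppose that the laws of the data are within $1/2$ in total variation whenever $\xi$ and $\xi'$ differ in one coordinate. Then $R_n^2\ge N\Delta/16$.*

## 3. Main Results

The first lemma compares convolution on the line with convolution on a circle. Its error bound improves as $k$ grows, and this produces the factor $\log K$ in the rate.

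**Lemma 3.1.** *Let $H\ge4\pi$. Let $B$ be the density of the sum of $D$ independent uniform variables on $[-\pi/H,\pi/H]$, and let $w=v_0*B$. Let $\sum_jc_je^{\mathrm ijs}$ be a real trigonometric polynomial with $c_0=1$ and $\sum_{j\ne0}|c_j|\le1/4$. Put*
$$f(s)=w(s)\sum_jc_je^{\mathrm ijHs},\qquad g_k(s)=w^{*k}(s)\sum_jc_j^ke^{\mathrm ijHs}.$$
*There are constants $c_*>0$ and $D_0$ such that, for $D\ge D_0$, these are probability densities with mean zero, and*
$$\int|f^{*k}-g_k|\le(k+1)^{-c_*D}\qquad\text{for all }k\ge1. \tag{3.1}$$

*Proof.* We have $\varphi_B(t)=\{\sin(\pi t/H)/(\pi t/H)\}^D$. So $\varphi_w$ has zeros of order at least $D$ at the nonzero multiples of $H$. As $w$ is even, this gives unit mass and zero mean. Moreover,
$$\varphi_f^k-\varphi_{g_k}=\Big\{\sum_jc_j\varphi_w(t+jH)\Big\}^k-\sum_j\{c_j\varphi_w(t+jH)\}^k. \tag{3.2}$$

Fix $t$, and let $j^*$ minimize $\delta=|t/H+j|$, so that $\delta\le1/2$. Put
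$$\sigma=\Big(\frac{\sin\pi\delta}{\pi\delta}\Big)^D,\qquad\varrho=\frac\delta{1-\delta},\qquad W(t)=\sum_j|c_j\varphi_{v_0}(t+jH)|\le2.$$
The term with index $j^*$ has modulus at most $\sigma$. For $j\ne j^*$ we have $|\varphi_B(t+jH)|\le\sigma\varrho^D$, so the other moduli sum to at most $\sigma\varrho^DW(t)$. Every product left in (3.2) contains one of these other terms. Hence
$$|\varphi_f^k-\varphi_{g_k}|\le k\,W(t)\,\varrho^D\sigma^k(1+2\varrho^D)^k.$$

Now $\sigma\le\exp(-D\pi^2\delta^2/6)$ and $2\varrho^D\le8\delta^2$. For $D\ge10$ the last bound is therefore at most $kW(t)\lambda_k^D$, where
$$\lambda_k=\max_{0\le\delta\le1/2}\frac{\delta}{1-\delta}\,e^{-k\delta^2/2}.$$
Since $\lambda_k\le\lambda_1<1$ and $\lambda_k\le2/\sqrt k$, there is $c>0$ with $\lambda_k\le(k+1)^{-c}$ for all $k$.

Finally, $\|W\|\le C$ and $f^{*k}-g_k$ vanishes outside $[-kD,kD]$. By Plancherel's formula and the Cauchy–Schwarz inequality, its $L_1$ norm is at most $Ck^{3/2}D^{1/2}(k+1)^{-cD}$. This gives (3.1) with $c_*=c/2$. ∎

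**Theorem 3.1.** *Assume (i)–(v), and let $G_n=J_n^{1/q}$. For every $n$ and all group sizes,*
$$c\min\big\{G_n^{-\beta},\ (\nu_nG_n)^{-\beta/(2\beta+1)}\big\}\le R_n\le C\,G_n^{-\beta}. \tag{3.3}$$
*The lower bound holds even if $m$ is known.*

*Proof of the upper bound.* Write $J=J_n$. If $J$ is below a large constant, take $\hat f=0$. Otherwise let $k$ attain the maximum in (1.2), and put $N=n_k=(k+1)^J$. For a small constant $c_1$, set
$$D=\lfloor c_1J\rfloor,\qquad\rho=D^{1/q},\qquad T=\frac{\rho}{8e^A},\qquad y_j=\frac{jT}{D(k+1)}\quad(0\le j\le D).$$
Let $\hat V(y)$ be the average of $\exp(yS_i)$ over the remaining groups of size $k$, and let $\hat M(y)=\hat V(y)^{1/k}$. This root of a positive number is unambiguous. Let $\hat P$ and $P$ be the polynomials of degree at most $D$ interpolating $\hat M$ and $M$ at the $y_j$. Define $\hat\varphi(t)=\hat P(\mathrm it)$ on $[0,T]$.

On $|z|=\rho$ we have $|M(z)|\le e^{AD}$. Hermite's contour formula for the interpolation error gives, for $|z|\le T$,
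$$|M(z)-P(z)|\le2(4T/\rho)^{D+1}e^{AD}\le2^{-D}. \tag{3.4}$$
For such $z$, the moduli of the Lagrange basis polynomials sum to at most
$$\sum_{j=0}^D\frac{\{2D(k+1)\}^D}{j!\,(D-j)!}\le\{4e(k+1)\}^D\le(k+1)^{5D}\le N^{5c_1}. \tag{3.5}$$

Let $y$ be a node. Then $ky\le T\le2\log N$. By Lemma 2.1, both $M(y)$ and $M(2y)^k$ are at most $e^D\le N^{2c_1}$.

The ratio $Z=\hat V(y)/M(y)^k$ has mean $\int e^{kyU}r=1+O(\theta_N\log N)$. Because $M\ge1$, its variance is at most $CN^{2c_1-1}$. As $|Z^{1/k}-1|\le|Z-1|$, we obtain
$$\{E|\hat M(y)-M(y)|^2\}^{1/2}\le CN^{2c_1}\big(\theta_N\log N+N^{c_1-1/2}\big).$$

For small $c_1$, this and (3.5) give $E|\hat P(\mathrm it)-P(\mathrm it)|^2\le CN^{-c}$. Since $n\geq N\ge2^J$, (2.2) and (3.4) yield
$$E\|\hat f-f\|^2\le CT2^{-cJ}+L^2T^{-2\beta}+C/n\le CG_n^{-2\beta}.$$

*Proof of the lower bound.* Take $D=\lceil C_0J\rceil$, with $C_0$ so large that $D\ge D_0$ and $c_*D\ge J+6$. Take $H=C_1D^{1/q}$ with $C_1\ge4\pi$. Let $b$ have the density $B$ of Lemma 3.1.

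If $p=\infty$, then $|b|\le1/4$, so $w$ is supported in $[-1,1]$. If $p<\infty$, then $|b|\le D^{1/p}$, and Hoeffding's inequality gives, for $0<s\le D^{1/p}$,
$$P(|b|>s)\le2\exp\{-C_1^2D^{1-2/p}s^2/2\pi^2\}\le2\exp\{-C_1^2s^p/2\pi^2\}.$$
So for large $C_1$ we have $\int\exp(|s|^p)w\le2$. In both cases $\mathrm{Var}(b)\le\pi^2/(3C_1^2)$. Hence, for large $C_1$, we also have $w\ge c$ on $[-1/2,1/2]$.

Let $\ell$ be a prime attaining (1.3), and let $\omega=\exp(2\pi\mathrm i\lfloor\ell/2\rfloor/\ell)$. Then $\omega^\ell=1$ and $|\omega-1|\ge1$. For a new small constant $c_1\leq 1/8$, put
$$a=c_1\min(H^{-\beta},\nu_n^{-1/2}),\qquad N=\big\lfloor(c_1/aH^\beta)^{2/(2\beta+1)}\big\rfloor\ge1,$$
$$f_\xi(s)=w(s)\Big\{1+2a\sum_{j=1}^N\mathrm{Re}\big(\omega^{\xi_j}e^{\mathrm ijHs}\big)\Big\},\qquad\xi\in\{0,1\}^N.$$

Since $\beta>1/2$, we have $Na\le c_1$. So Lemma 3.1 applies, and $f_\xi\le5w/4$ satisfies (v). Using $\sum_j|\varphi_{v_0}(t+jH)|\le C$ and $|\varphi_w|\le|\varphi_{v_0}|$,
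$$\|f_\xi-w\|_\beta^2\le Ca^2\sum_{0<|j|\le N}\int(1+t^2)^\beta|\varphi_{v_0}(t+jH)|\,dt\le Ca^2N(NH)^{2\beta}\le Cc_1^2. \tag{3.6}$$
As $\|w\|_\beta\le L/2$, condition (iv) holds for small $c_1$.

The factor in braces has period at most $1/2$. Parseval's identity over the whole periods in $[-1/2,1/2]$ gives
$$\|f_\xi-f_{\xi'}\|^2\ge ca^2\sum_j|\xi_j-\xi_j'|.$$

Let $\xi,\xi'$ differ in one coordinate. Replace each $f^{*k_i}$ by the corresponding $g_{k_i}$ under both hypotheses. By (3.1) and $n_k\le(k+1)^J$, this changes the total variation distance by at most $\sum_{k\geq1}(k+1)^{-6}<0.02$.

The two versions of $g_k$ coincide if $\ell\mid k$. Otherwise their chi-square divergence is at most $(4a^k)^2/(3/4)\le22a^{2k}$. The Kullback–Leibler divergence of the product laws is therefore at most
$$22\sum_{i:\,\ell\nmid k_i}a^{2k_i}\le22c_1^2\sum_{i:\,\ell\nmid k_i}\nu_n^{-k_i}\le22c_1^2.$$
For small $c_1$, Pinsker's inequality and Lemma 2.3 give $R_n^2\ge cNa^2$.

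If $\nu_n\le H^{2\beta}$, then $Na^2\asymp H^{-2\beta}$. Otherwise $Na^2\asymp(\nu_nH)^{-2\beta/(2\beta+1)}$. Since $H\asymp G_n$, (3.3) follows. ∎

**Corollary 3.1.** *Assume (i)–(v).*

*(a) $R_n\to0$ if and only if $J_n\to\infty$.*

*(b) If the sizes have a common divisor greater than one, or are all at least $\log n$, then $R_n\asymp J_n^{-\beta/q}$.*

*(c) If all groups have size $K$, then uniformly in $2\le K\le n$,*
$$R_n\asymp\Big(\frac{\log K}{\log n}\Big)^{\beta(1-1/p)}.$$

*Proof.* If $J_n\le J$, then $\sum_i\nu^{-k_i}\le\sum_k(k+1)^J\nu^{-k}\le1$ for some $\nu$ depending only on $J$. So $\nu_n$ is bounded whenever $J_n$ is, and (a) follows from (3.3). In (b) we have $\nu_n\le e$. Part (c) is a special case of (b). ∎

We next show that $\nu_n$ is the effective sample size for arbitrary group sizes.

**Theorem 3.2.** *Assume (i)–(v) and $\theta_n\le\nu_n^{-1/2}$. Then, for large $n$ and all group sizes,*
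$$c(\log n)^{-\beta}\,\nu_n^{-\beta/(2\beta+1)}\le R_n\le C(\log n)^{3\beta}\,\nu_n^{-\beta/(2\beta+1)}. \tag{3.7}$$
*The condition on $\theta_n$ holds for large $n$ whenever all $k_i\ge2$ and $\alpha>d/4$.*

*Proof.* If all $k_i\ge2$, the prime $\ell=2$ gives $\nu_n\le n^{1/3}$. This proves the last statement. The lower bound follows from (3.3) and $G_n\le2\log n$.

For the upper bound write $\nu=\nu_n$, $\Lambda=\log n$ and $T=\nu^{1/(2\beta+1)}\Lambda^{-3}$. If $T<1$, take $\hat f=0$. Otherwise $\nu>16$, and the sum in (1.3) is at least one for every prime. Put
$$\mathcal K=\{k:\ n_k\ge(\nu/4)^k\}.$$
Sizes outside $\mathcal K$ contribute at most $\sum_k4^{-k}<1$ to that sum. Hence no prime divides all members of $\mathcal K$. Also $k\le\Lambda$ for $k\in\mathcal K$.

Fix $k'\in\mathcal K$. The members of $\mathcal K$ generate the integers modulo $k'$, so $1$ is congruent to a sum of fewer than $k'$ of them, with repetitions allowed. Thus there are integers $b_k$ with
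$$\sum_{k\in\mathcal K}b_kk=1,\qquad\sum_{k\in\mathcal K}|b_k|\le2\Lambda. \tag{3.8}$$

Let $\varrho=C(\Lambda/\nu)^{1/2}$ and $\eta=Ct\theta_n$, with $C$ large. Then $\Lambda^2\eta\to0$ uniformly on $[0,T]$. By (2.1) and Lemma 2.2, outside probability $C/n$, for all $t\in[0,T]$ the point $z=\varphi(t)$ satisfies
$$|\hat\chi_k(t)-z^k|\le\varrho^k+k\eta|z|^k\qquad\text{for all }k\in\mathcal K. \tag{3.9}$$
Let $\hat\varphi(t)$ be the lexicographically first solution of (3.9) in the closed unit disc, or zero if there is none.

Consider two solutions with $|z'|\le|z|$. If $|z|\le4\Lambda\varrho$, then $|z-z'|\le8\Lambda\varrho$. Otherwise $\zeta=z'/z$ satisfies
$$|\zeta^k-1|\le\delta:=2\varrho/|z|+2\Lambda\eta\le1/\Lambda\qquad(k\in\mathcal K).$$
By (3.8), $\zeta=\prod_k(\zeta^k)^{b_k}$, so $|\zeta-1|\le(1+2\delta)^{2\Lambda}-1\le C\Lambda\delta$. In both cases $|z-z'|\le C\Lambda\varrho+C\Lambda^2\eta|z|$.

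Since $\Lambda^2\eta\to0$, it follows that
$$|\hat\varphi-\varphi|\le C\Lambda\varrho+C\Lambda^2t\theta_n|\varphi|.$$
By (2.2), (2.3) and $\theta_n^2\le1/\nu$, the squared risk is at most $C(\Lambda^4T/\nu+T^{-2\beta}+1/n)$. This proves (3.7). ∎

For bounded sizes we can determine the logarithmic factor, which turns out to be a gain. The root need not be chosen separately at each frequency: one choice serves a whole band, of length of order $\log n$ when the errors are bounded. Define
$$\mu_n=\min_{\ell\text{ prime}}\ \max_{k:\ \ell\nmid k}\ (n_k\log n)^{1/k}.$$

**Theorem 3.3.** *Assume (i)–(v), and let all sizes be at most a fixed $K$. Suppose that, for some fixed $\varepsilon>0$,*
$$\mu_n\ge n^\varepsilon,\qquad\max_kn_k^{1/k}\ge n^\varepsilon\mu_n,\qquad\theta_n\le\mu_n^{-1/2}. \tag{3.10}$$
*Then for large $n$, with constants depending also on $K$ and $\varepsilon$,*
$$c\,\mu_n^{-\beta/(2\beta+1)}\le R_n\le C(\log n)^{1/(2p)}\mu_n^{-\beta/(2\beta+1)}.$$
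*In particular, $R_n\asymp\mu_n^{-\beta/(2\beta+1)}$ for bounded errors.*

*Proof of the upper bound.* Put $u=\mu_n^{-1/2}$ and $T=\mu_n^{1/(2\beta+1)}$. For large $n$ we have
$$Tu^2=T^{-2\beta}\ge1/n,\qquad T\theta_n\le Tu\to0,\qquad 2T\le n.$$
Let $k_0$ maximize $n_k^{1/k}$. Set $\rho=(\log n)^{1/q}$, $D=\lceil c_2\log n\rceil$ and $H=c_3\rho$. Here $c_2$ is small, and $c_3$ is small given $c_2$. Cover $[0,T]$ by consecutive intervals $I$ of length $H$, and write $\|\cdot\|_I$ for the supremum on $I$.

*Step 1: the groups of size $k_0$ determine $\varphi$ on $I$ up to one root of unity.* Let $P_I$ minimize $\|P^{k_0}-\hat\chi_{k_0}\|_I$ over complex polynomials $P$ of degree at most $D$, chosen measurably.

For $|z|\le3T$ and $k\le K$ we have $|\psi(kz)-1|\le C|z|\theta_n=o(1)$. So
$$\tilde\varphi(z)=\varphi(z)\psi(k_0z)^{1/k_0}$$
is analytic there, and $\tilde\varphi^{k_0}=\chi_{k_0}$. By Lemma 2.1, $|\tilde\varphi|\le2n^A$ on the disc of radius $\rho$ about the midpoint of $I$. Its Taylor polynomial $P_*$ of degree $D$ therefore satisfies
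$$\|\tilde\varphi-P_*\|_I\le Cn^Ac_3^D\le1/n.$$
On the event of Lemma 2.2(b) for $k_0$, the definition of $P_I$ gives
$$\Big\|\prod_{\omega^{k_0}=1}(P_I-\omega P_*)\Big\|_I=\|P_I^{k_0}-P_*^{k_0}\|_I\le C(\log n/n_{k_0})^{1/2}. \tag{3.11}$$

For polynomials $Q_j$ of total degree $N$, there is the classical inequality
$$\prod_j\|Q_j\|_I\le C_*^N\Big\|\prod_jQ_j\Big\|_I$$
with an absolute constant $C_*$ (see Borwein, 1994). To verify it, take $I=[-1,1]$ and the $Q_j$ monic. For each zero $z$, use $|t-z|\le1+|z|$ on the left and $\frac12\int_{-1}^1\log|t-z|\,dt\ge\log(1+|z|)-\log C_*$ on the right.

By this inequality, (3.11) and (3.10), there is a $k_0$th root of unity $\omega_I$ such that $Q=\omega_IP_I$ satisfies
$$\|Q-P_*\|_I\le C\,C_*^D(\log n)^{1/2}n^{-\varepsilon/2}u\le u,$$
provided $c_2$ is small and $n$ is large. Consequently
$$|Q-\varphi|\le2u+Ct\theta_n|\varphi|\qquad\text{on }I. \tag{3.12}$$

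*Step 2: the other sizes select the root.* Let $\mathcal K=\{k\ne k_0:\ n_k\log n\ge u^{-2k}\}$. For each prime dividing $k_0$, the definition of $\mu_n$ supplies a member of $\mathcal K$ not divisible by it. So distinct $k_0$th roots of unity $\omega,\omega'$ satisfy $|\omega^k-\omega'^k|\ge4/K$ for some $k\in\mathcal K$. Put
$$V_k=\int_I|P_I|^{2k},\qquad Z_k=V_k^{-1}\int_I\hat\chi_k\,\overline{P_I}^{\,k}.$$
Let $\hat\omega_I$ minimize $\max_{k\in\mathcal K}|Z_k-\omega^k|$ over the $k_0$th roots of unity, and set $\hat\varphi=\hat\omega_IP_I$ on $I$. If $P_I=0$, any root will do. We have $\hat\omega_I=\omega_I$ as soon as $|Z_k-\omega_I^k|<2/K$ for all $k\in\mathcal K$.

Condition also on the groups of size $k_0$. Write $\mathcal E=\int_I|Q|^2$, and suppose that $\mathcal E\ge\Gamma^2Hu^2$ for a large constant $\Gamma$. Jensen's inequality gives
$$V_k\ge H(\mathcal E/H)^k\ge H(\Gamma u)^{2k}.$$
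From (2.1) and (3.12),
$$|\chi_k-Q^k|\le o(1)|Q|^k+C(u|Q|^{k-1}+u^k).$$
By Hölder's inequality, the $L_2(I)$ norm of the right side is at most $\{o(1)+C/\Gamma\}V_k^{1/2}$. Hence $|EZ_k-\omega_I^k|\le1/K$ for large $\Gamma$ and $n$.

The density of $S_i$ is bounded by $\|f\|_\infty\le C$. Plancherel's formula thus gives $\mathrm{Var}(Z_k)\le C/(n_kV_k)$. By Chebyshev's inequality,
$$P(\hat\omega_I\ne\omega_I)\le C\sum_{k\in\mathcal K}\frac{\log n}{H}\Big(\frac{Hu^2}{\mathcal E}\Big)^k\le C(\log n)^{1/p}\,\frac{Hu^2}{\mathcal E}.$$

A wrong root contributes at most $4\mathcal E$ to $\int_I|\hat\varphi-Q|^2$. So, whether or not $\mathcal E\ge\Gamma^2Hu^2$,
$$E\int_I|\hat\varphi-Q|^2\le C(\log n)^{1/p}Hu^2.$$
Sum over the intervals and use (3.12), (2.2), (2.3) and $\theta_n\le u$. The squared risk is at most $C(\log n)^{1/p}T^{-2\beta}$.

*Proof of the lower bound.* It suffices to treat $p=\infty$, since this class is contained in the others. Keep $u$ and $T$ as above. Let $\ell$ attain the minimum in the definition of $\mu_n$, and let $\omega=\exp(2\pi\mathrm i\lfloor\ell/2\rfloor/\ell)$. Now put
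$$D=\lceil3\log n\rceil,\qquad N=\lfloor T/D\rfloor,\qquad\lambda=32\pi,\qquad a=c_1u.$$

Let $B$ be the density of the sum of $D$ independent uniform variables on $[-1/(8D),1/(8D)]$. Then $|\varphi_B(t)|\le e^{-D}$ for $|t|\ge\lambda D$. Let $v_1$ be the convolution of $12v_0(12\,\cdot)$ with two uniform densities on $[-1/32,1/32]$. It is smooth and positive on $(-1/8,1/8)$, and $\varphi_{v_1}$ has double zeros at the nonzero multiples of $\lambda$.

Put $w=v_0*B$ and $v=v_1*B$. Then $w$ is supported in $[-1,1]$, with $w\ge c$ on $[-1/2,1/2]$. Also $v$ is bounded and supported in $[-1/4,1/4]$, with $v\ge c$ on $[-1/32,1/32]$ for large $n$. Define
$$h_l(s)=v(s)\sum_{j=4lD+1}^{4lD+D}e^{-\mathrm i\lambda js},\qquad f_\xi=w+2a\sum_{l=1}^N\mathrm{Re}(\omega^{\xi_l}h_l).$$

The double zeros give unit mass and zero mean. Since $aND\le uT\to0$, we have $f_\xi\ge w/2$. As in (3.6), $\|f_\xi-w\|_\beta^2\le Ca^2T^{2\beta+1}=Cc_1^2$. Thus (iv) and (v) hold for small $c_1$. Parseval's identity on $[-1/32,1/32]$, which is one period of the trigonometric factor, gives
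$$\|f_\xi-f_{\xi'}\|^2\ge ca^2D\sum_l|\xi_l-\xi_l'|.$$

The transform of $f_\xi$ is a sum of $2N+1$ terms, coming from $w$, the $h_l$ and their conjugates. Attach to each term the set of $t$ at distance less than $\lambda D$ from its frequencies, the frequency of $w$ being zero. These bands are disjoint. Let
$$W(t)=|\varphi_{v_0}(t)|+a\sum_{0<|j|\le5T}|\varphi_{v_1}(t-\lambda j)|,$$
so that $\|W\|_\infty+\|W\|\le C$. At each $t$ the moduli of all terms sum to at most $W(t)$. Those of the terms whose band does not contain $t$ sum to at most $e^{-D}W(t)$.

The mixed products in $\varphi_{f_\xi}^k$ therefore total at most $ke^{-D}W^k$. For $k\le K$ this yields
$$f_\xi^{*k}=w^{*k}+2a^k\sum_l\mathrm{Re}(\omega^{k\xi_l}h_l^{*k})+r_{k,\xi},\qquad\|r_{k,\xi}\|+\int|r_{k,\xi}|\le Ce^{-D}. \tag{3.13}$$
The $L_1$ bound uses that $r_{k,\xi}$ vanishes outside $[-k,k]$.

Let $\xi,\xi'$ differ only in coordinate $l$. The function $h_l^{*k}$ is supported in $[-k/4,k/4]$, where $f_\xi^{*k}\ge2^{-k}w^{*k}\ge c$. Since $|\varphi_{h_l}|\le C$ and $\int|\varphi_{h_l}|\le CD$, we have $\|h_l^{*k}\|^2\le CD$.

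Bound the squared Hellinger distance by the squared $L_2$ distance on that interval, and by the $L_1$ distance outside it. By (3.13), its value for one group of size $k$ is at most
$$Ca^{2k}D\,\mathbf 1\{\ell\nmid k\}+Ce^{-D}.$$
For $\ell\nmid k$ we have $n_ku^{2k}\log n\le1$. The sum over all groups is thus at most $Cc_1^2+o(1)$. For small $c_1$, Lemma 2.3 gives
$$R_n^2\ge cNa^2D\asymp Tu^2=T^{-2\beta}.\qquad∎$$

**Corollary 3.2.** *Assume (i)–(v) with $p=\infty$ and $\alpha>d/4$. Let the sizes come from a fixed finite set $\mathcal S\subset\{2,3,\dots\}$, with $n_k\asymp n$ for each $k\in\mathcal S$. If $\gcd\mathcal S>1$, then $R_n\asymp(\log n)^{-\beta}$. Otherwise*
$$R_n\asymp(n\log n)^{-\beta/\{\kappa(2\beta+1)\}},$$
*where $\kappa$ is the least integer for which the members of $\mathcal S$ not exceeding $\kappa$ have greatest common divisor one.*

*Proof.* The first case is Corollary 3.1(b). In the second, $\mu_n\asymp(n\log n)^{1/\kappa}$ and $\kappa>\min\mathcal S\ge2$, so (3.10) holds. ∎

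## 4. Application to Grouped Income Data

The survey used by Li and Chai has about 7000 households a year, and they consider 66 ages. This is about 100 households per group. The lower bound in Theorem 3.1 holds for known $m$, so it also applies to a fixed design such as age.

If every group size is at least a fixed positive power of the number of groups, then $J_n$ stays bounded. By Corollary 3.1(a), no method then recovers the household error density uniformly from the group means. Even twenty survey years give only 1320 groups, and $\log1320/\log101<1.6$. Our constants are not explicit, so this figure is only indicative. It does suggest that a nearly normal curve fitted to age-group residuals is weak evidence about the shape of household errors.

When the groups can be chosen, the results show which sizes to use. The table gives exact rates for bounded errors and $\alpha\ge d/2$. Sizes listed together occur in equal proportions.

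| Group sizes | Order of $R_n$ |
|---|---|
| $K$, with $2\le K\le n$ | $(\log K/\log n)^\beta$ |
| 2, 4 and 6 | $(\log n)^{-\beta}$ |
| 2 and 3 | $(n\log n)^{-\beta/\{3(2\beta+1)\}}$ |
| 6, 10 and 15 | $(n\log n)^{-\beta/\{15(2\beta+1)\}}$ |
| 2, except for $\lfloor n^\gamma\rfloor$ single observations, $0<\gamma<1/2$ | $(n^\gamma\log n)^{-\beta/(2\beta+1)}$ |

Thus groups of sizes 6, 10 and 15 are asymptotically more informative about $f$, in the minimax sense, than the same number of pairs. In the last row, which follows from Theorem 3.3, all the pairs together only multiply the effective number of single observations by $\log n$.

Three limitations remain. The groups must be formed independently of the errors. The exact logarithmic factor in Theorem 3.2 is determined only in the cases covered by Corollary 3.1 and by Theorem 3.3 with $p=\infty$. Finally, Pareto incomes have exponential tails on the logarithmic scale and fall outside (v). Our lower bounds apply to any such larger class, but we do not claim that they are sharp there.

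## References

Ahmad, I.A. (1992). Residuals density estimation in nonparametric regression, *Statist. Probab. Lett.*, **14**, 133–139.

Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors, *Ann. Statist.*, **49**, 615–649.

Borwein, P.B. (1994). Exact inequalities for the norms of factors of polynomials, *Canad. J. Math.*, **46**, 687–698.

Duval, C. and Kappus, J. (2017). Nonparametric adaptive estimation for grouped data, *J. Statist. Plann. Inference*, **182**, 12–28; arXiv:1606.01117.

Efromovich, S. (2005). Estimation of the density of regression errors, *Ann. Statist.*, **33**, 2194–2227.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals, *Ann. Statist.*, **50**, 303–323.

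Li, Z.Y. and Chai, G.X. Note on error density estimation in nonparametric regression and application to income data, Discussion Paper No. A-554, SFB 303, University of Bonn.

Linton, O. and Whang, Y.-J. (2002). Nonparametric estimation with aggregated data, *Econometric Theory*, **18**, 420–468.

Meister, A. (2007a). Optimal convergence rates for density estimation from grouped data, *Statist. Probab. Lett.*, **77**, 1091–1097.

Meister, A. (2007b). Deconvolving compactly supported densities, *Math. Methods Statist.*, **16**, 63–76.

Prokhorov, A.V. and Ushakov, N.G. (2002). On the problem of reconstructing a summands distribution by the distribution of their sum, *Theory Probab. Appl.*, **46**, 420–430.

Samb, R. (2011). Nonparametric kernel estimation of the probability density function of regression errors using estimated residuals, arXiv:1108.1945.

Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression, *Ann. Statist.*, **10**, 1040–1053.

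Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.
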